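\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,thmtools,thm-restate}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks]{hyperref}

\declaretheorem[numberwithin=section]{theorem}
\declaretheorem[sibling=theorem]{lemma}
\declaretheorem[sibling=theorem]{corollary}
\declaretheorem[sibling=theorem,style=definition]{definition}

\newcommand{\M}{\mathcal{M}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Sum}{\mathrm{sum}}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\polylog}{polylog}

\title{Tight randomness bounds for symmetric\\ differentially private counting queries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ghentiyala \cite{Ghe26} saves random bits on $d$ differentially private counting queries by shifting every count by the same random amount and rounding. Like the Laplace and Gaussian mechanisms, this mechanism is \emph{symmetric}: in distribution, reordering the queries only reorders the answers. Symmetry is usually taken for granted, since a random permutation of the queries enforces it. But that permutation costs $\Theta(d\log d)$ random bits. We ask how many bits a symmetric mechanism really needs.

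For $\eps\le1$ and $\delta\le(\eps/d)^2$, we show that symmetric $(\eps,\delta)$-differential privacy with error $\alpha$ per query takes $\Theta\big(d^2\log(1/\delta)/(\alpha\eps)^2\big)$ random bits in expectation. This holds from the optimal order of error, $\sqrt{d\log(1/\delta)}/\eps$, up to a small constant times $d/\eps$. The previous lower bound was logarithmic. At a larger constant times $d/\eps$, the cost drops to at most $\log_2d+O(1)$ bits, even for pure differential privacy. Our mechanisms run in expected polynomial time. In particular, we remove the $\log d$ factor from the error of the efficient mechanism of \cite{GKKM26}, closing a gap left open there.
\end{abstract}

\section{Introduction}

A differentially private mechanism \cite{DMNS06} publishes statistics in such a way that no single record has much influence on the distribution of the output. Any useful mechanism of this kind must toss coins, and at the scale of a national census the supply of coins becomes a practical concern \cite{GL20}.

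Canonne, Su, and Vadhan \cite{CSV25} were the first to treat these coins as a resource to be minimized. They considered $d$ counting queries: each record is a string in $\{0,1\}^d$, and the goal is to release the sum of the records. They found that $\log_2d+O(1)$ random bits suffice in expectation if one accepts more error. Ghentiyala \cite{Ghe26} obtained a similar tradeoff in polynomial time, by adding one common random shift to all counts, rounding to a coarse grid, and drawing noise only for counts close to a rounding boundary. For pure differential privacy, Ghentiyala, Kamath, Kumar, and Manurangsi \cite{GKKM26} then reached the optimal error $O(d/\eps)$ with $O(\log d)$ bits. Their polynomial time version loses a factor of $\log d$ in the error. Kalinin and Pagh \cite{KP26} study related mechanisms which separate public from secret randomness.

Our starting point is a side effect of the common shift: the mechanism of \cite{Ghe26} treats all queries alike. If the queries are listed in another order, each query still gets its answer from the same joint distribution. We call such mechanisms \emph{symmetric}. A statistical agency may well want this property, since it means that a release does not depend on how the attributes happened to be numbered. The Laplace and Gaussian mechanisms are symmetric, and the explicit rounding scheme of \cite{GKKM26} also commutes with permutations. A mechanism built from an arbitrary rounding scheme need not be symmetric.

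When randomness is free, so is symmetry. One permutes the queries at random, runs any mechanism, and undoes the permutation. When randomness is counted, this costs $\Theta(d\log d)$ bits and wipes out the savings. So we ask: \emph{how many random bits does a symmetric mechanism need? In particular, is a tradeoff like that of \cite{Ghe26} unavoidable for it?}

For approximate differential privacy, we show that a tradeoff is unavoidable, and we determine it up to constant factors. For pure differential privacy, we show that there is none. The closest precedent we know for the question is in geometry. Braverman and Minzer \cite{BM21} showed that requiring permutation symmetry raises the least surface area of a body tiling $\R^d$ by integer translates from $\Theta(\sqrt d)$ to $\Theta(d/\sqrt{\log d})$.

\subsection{Our results}

We write $R(\M)$ for the expected number of random bits that $\M$ uses on a worst-case dataset. A mechanism is \emph{$\alpha$-accurate per query} if each answer is within $\alpha$ of the truth with probability at least $99/100$. It is \emph{$\gamma$-symmetric} if it is symmetric up to statistical distance $\gamma$. Section~\ref{sec:prelims} has the formal definitions. We have not tried to optimize constants.

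\subsubsection{Approximate differential privacy}

We first recall the guarantee of \cite{Ghe26}, whose mechanism is symmetric by inspection.

\begin{theorem}[\cite{Ghe26}]\label{thm:ghe}
Let $d,s\in\mathbb N$, $\eps>0$, and $\delta\le e^{-\eps/2}$. There is an $(\eps,\delta)$-DP mechanism $\M$, running in expected polynomial time, which is $(\alpha,0)$-accurate, where
\[
\alpha=O\bigg(\frac{s\sqrt{d\ln(d)\ln(1/\delta)}}{\eps}\bigg),\qquad
R(\M)=O\Big(\frac ds\Big(\polylog\frac d\eps+\polylog\log\frac1\delta\Big)+\log s\Big).
\]
\end{theorem}

Our main result is a lower bound. The mechanism in it may depend on the whole dataset rather than just the counts, may take unbounded time, and need only be roughly symmetric.

\begin{restatable}{theorem}{LowerThm}\label{thm:lower}
Let $d\ge2$, $0<\eps\le1$, $0<\delta\le(\eps/d)^2$, and
\[
\frac{\sqrt{d\ln(1/\delta)}}{\eps}\le\alpha\le\frac{d}{10^4\,\eps}.
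\]
If $\M:(\{0,1\}^d)^*\to\R^d$ is $(\eps,\delta)$-DP, $\alpha$-accurate per query, and $\frac12$-symmetric, then
\[
R(\M)\ge10^{-8}\cdot\frac{d^2\ln(1/\delta)}{\alpha^2\eps^2}.
\]
\end{restatable}

Up to a constant, the left end of this range is the least error that differential privacy allows \cite{BUV14,SU16}. There the theorem gives $R(\M)=\Omega(d)$. So at optimal accuracy, a symmetric mechanism must spend a constant number of bits per query, however many queries are batched. The next theorem matches the lower bound.

\begin{restatable}{theorem}{ApproxThm}\label{thm:approx}
Let $0<\eps\le1$, $0<\delta\le1/2$, and $\lambda=\lceil\log_2(4/\delta)\rceil$. For every integer $1\le s\le d/\lambda$, there is a symmetric $(\eps,\delta)$-DP mechanism $\M$, running in expected polynomial time, with
\[
R(\M)\le\log_2s+O(d/s).
\]
It is $(500\sqrt{sd\lambda}/\eps)$-accurate per query. For every $\beta\in(0,1]$, it is also $(\alpha,\beta)$-accurate with
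\[
\alpha=O\bigg(\frac{\sqrt{(s+\ln(d/\beta))\cdot d\ln(1/\delta)}}{\eps}\bigg).
\]
\end{restatable}

In Theorem~\ref{thm:ghe}, dividing the randomness by $s$ multiplies the error by $s$. Here it multiplies the error by $\sqrt s$, and the polylogarithmic factors in the randomness are gone. On the other hand, our error bound can fail with probability $\beta$, while that of Theorem~\ref{thm:ghe} always holds.

\subsubsection{Pure differential privacy}

The best earlier bounds for pure differential privacy, with or without symmetry, are as follows.

\begin{theorem}[\cite{GKKM26}]\label{thm:gkkm}
There is an $\eps$-DP mechanism with expected $\ell_\infty$ error $O(d/\eps)$ and $R(\M)=O(\log d)$. For $\eps<\log d$, there is an efficient $\eps$-DP mechanism with expected $\ell_\infty$ error $O(d\log(d)/\eps)$ and $R(\M)=O(\log d)$.
\end{theorem}

\begin{restatable}{theorem}{PureThm}\label{thm:pure}
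For every $d\in\mathbb N$ and $\eps>0$, there is a symmetric $\eps$-DP mechanism $\M$, running in expected polynomial time, with
\[
R(\M)\le\log_2d+O(1).
\]
For every $\beta\in(0,1]$, it is $(\alpha,\beta)$-accurate with $\alpha=\big(32d+8\ln(128/\beta)\big)/\eps$.
\end{restatable}

The expected error is thus $O(d/\eps)$, which is optimal \cite{HT10,SU16}. This closes the gap between the two error bounds of Theorem~\ref{thm:gkkm}. By \cite{CSV25}, nontrivial accuracy requires $\log_2d-O(1)$ bits once $\eps,\delta,\beta\le1/\poly(d)$. In that regime our randomness is optimal up to an additive constant.

Together, the three theorems give the following picture.

\begin{corollary}\label{cor:main}
Let $d\ge2$, $0<\eps\le1$, and $0<\delta\le(\eps/d)^2$. Let $R^*(\alpha)$ be the infimum of $R(\M)$ over symmetric $(\eps,\delta)$-DP mechanisms that are $\alpha$-accurate per query. For an absolute constant $C$,
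\begin{align*}
R^*(\alpha)&=\Theta\Big(\frac{d^2\ln(1/\delta)}{\alpha^2\eps^2}\Big)
&&\text{if } C\sqrt{d\ln(1/\delta)}/\eps\le\alpha\le10^{-4}d/\eps,\\
R^*(\alpha)&\le\log_2d+O(1)&&\text{if }\alpha\ge80d/\eps.
\end{align*}
\end{corollary}
\begin{proof}
For the first line, use Theorem~\ref{thm:lower}, and Theorem~\ref{thm:approx} with $s=\lfloor(\alpha\eps)^2/(500^2d\lambda)\rfloor$. The term $\log_2s$ is absorbed because $\ln(1/\delta)\ge2\ln d$. For the second line, use Theorem~\ref{thm:pure} with $\beta=1/100$.
\end{proof}

At $\alpha=\Theta(d/\eps)$, then, a constant factor in the error moves the cost from $O(\log d)$ to $\Omega(\log(1/\delta))$. For $\eps=1$ and $\delta=2^{-\sqrt d}$, this is an exponential jump. We do not locate the jump more precisely, and we prove no lower bound for mechanisms that are far from symmetric.

\subsection{Technique}

In this overview we take $\eps$ to be constant and ignore the dependence on $\delta$.

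\paragraph{The lower bound.}
View the dataset as a matrix with one column per query. We split the columns into \emph{levels} of $m$ identically distributed columns. Each column is random on a block of $r$ rows and constant elsewhere. From one level to the next, the expected count grows by about $\sqrt r$, a fraction of its standard deviation. We use enough levels to span a range of several times $\alpha$, so $m\approx d\sqrt r/\alpha$.

Label each answer as high or low. By accuracy, the first level is mostly low and the last is mostly high. A symmetric mechanism can only recognize a column by its contents, so it cannot cleanly separate consecutive levels. Some level therefore receives a mixture of labels. By symmetry again, all $2^{\Omega(m)}$ arrangements of that mixture are equally likely.

These $\Omega(m)$ bits of entropy must come from the data or from the coins. Privacy allows only $O(r)$ of them to come from the $r$ random rows. Hence $R(\M)\ge\Omega(d\sqrt r/\alpha)-O(r)$, and taking $\sqrt r$ to be a small multiple of $d/\alpha$ gives $\Omega(d^2/\alpha^2)$.

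Our dataset borrows the staircase shape of the Boneh--Shaw fingerprinting code \cite{BS98} and the $\sin^2$ biases of the Tardos code \cite{Tar08}. The limit on what the rows can contribute is a max-information bound \cite{DFH15,RRST16}. Generalization properties of privacy were previously related to randomness complexity in \cite{HM25}.

\paragraph{The mechanisms.}
In \cite{Ghe26}, only about $d/s$ counts receive noise on average, but the noise is large enough to protect all $d$. As in the sparse vector technique \cite{DR14}, we would like to pay only for the counts near a boundary. The obstacle is that an unlucky common shift can put every count near a boundary at once. We therefore choose the shift with the exponential mechanism \cite{MT07}, favoring shifts that are far from most counts. Noise of width $\sqrt{d/s}$ then suffices. The grid is $s$ times wider, so the error is $\sqrt{sd}$.

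For pure privacy, we take $8d$ shifts. A covering argument shows that for half of them, at most $t$ counts lie within distance $t$ of a boundary, for all integers $t\ge1$ at once. For such a shift, the exponential mechanism returns the true grid cell with constant probability. Other shifts may produce a lot of entropy. We suppress them by squaring all probabilities and renormalizing. This costs a factor of $4$ in $\eps$, and it brings the Shannon entropy down to at most the original collision entropy.

Drawing a common shift that tends to avoid the coordinates is an idea of \cite{BM21}. The explicit scheme of \cite{GKKM26} also uses a data-dependent common shift, chosen so that few coordinates lie just to one side of a boundary. Scoring a cell by its distance from the true counts is taken from \cite{GKKM26} as well. As in \cite{KP26}, we sample the rounded values directly and never generate the noise itself.

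\section{Preliminaries}\label{sec:prelims}

We identify a dataset $x\in(\{0,1\}^d)^*$ with the matrix whose rows are its records, and write $\Sum(x)$ for the sum of the rows. A permutation $\pi$ of $[d]$ acts on vectors by permuting coordinates and on datasets by permuting columns. Entropy $H(\cdot)$ is measured in bits. For running times, we take $\eps$ and $\delta$ to be rational, and ``polynomial'' refers to $d$, the number of records, and the bit length of the parameters.

\subsection{Differential privacy}

Two datasets are \emph{adjacent} if they differ by the insertion or deletion of one record.

\begin{definition}[differential privacy]
A mechanism $\M$ is $(\eps,\delta)$-DP if $\PP[\M(x)\in S]\le e^\eps\,\PP[\M(x')\in S]+\delta$ for all adjacent $x,x'$ and all events $S$. It is $\eps$-DP if this holds with $\delta=0$.
\end{definition}

\begin{definition}[accuracy]
A mechanism $\M$ is $(\alpha,\beta)$-accurate if $\PP[\|\M(x)-\Sum(x)\|_\infty>\alpha]\le\beta$ for all $x$. It is $\alpha$-accurate per query if $\PP[|\M(x)_i-\Sum(x)_i|>\alpha]\le1/100$ for all $x$ and $i$.
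\end{definition}

\begin{definition}[symmetry]
A mechanism $\M$ is $\gamma$-symmetric if, for all $x$ and $\pi$, the statistical distance between $\M(\pi x)$ and $\pi\M(x)$ is at most $\gamma$. It is symmetric if it is $0$-symmetric.
\end{definition}

We use three standard facts \cite{DR14}. First, postprocessing preserves privacy. Second, an $(\eps,\delta)$-DP mechanism satisfies the defining inequality with parameters $(k\eps,ke^{k\eps}\delta)$ on datasets that are $k$ insertions or deletions apart. This is called group privacy. Third, a mechanism is $(\eps,\delta)$-DP if its output distributions $P,P'$ on any adjacent datasets satisfy $\PP_{y\sim P}[\ln(P(y)/P'(y))>\eps]\le\delta$.

We also need a crude form of the max-information bound of \cite{RRST16}, which has a short proof.

\begin{lemma}\label{lem:maxinfo}
Let $\A$ be a mechanism with finite range which is $(\eps_1,\delta_1)$-DP with respect to replacing one of its $r$ input rows. Let $X$ have independent rows, and let $Y=\A(X)$. Write $p(y\mid x)=\PP[\A(x)=y]$ and $p(y)=\PP[Y=y]$. Then
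\[
\PP\big[p(Y\mid X)>(2e^{\eps_1})^r\,p(Y)\big]\le2r\delta_1.
\]
\end{lemma}
\begin{proof}
Let $p_j$ be the distribution of $Y$ given the first $j$ rows, so that $p_0=p$ and $p_r=p(\cdot\mid X)$. Fix the first $j$ rows. Average the privacy inequality over the later rows and over a fresh copy of row $j$. By independence, this gives $p_j(S)\le e^{\eps_1}p_{j-1}(S)+\delta_1$ for all $S$.

For $S=\{y:p_j(y)>2e^{\eps_1}p_{j-1}(y)\}$ we get $p_j(S)\le p_j(S)/2+\delta_1$, so $p_j(S)\le2\delta_1$. By a union bound, $p_j(Y)\le2e^{\eps_1}p_{j-1}(Y)$ holds for all $j$, except with probability $2r\delta_1$.
\end{proof}

\subsection{Randomness complexity}

\begin{definition}[\cite{CSV25}]
A mechanism reads independent fair bits one at a time. $R(\M)$ is the supremum over datasets $x$ of the expected number of bits read by $\M(x)$.
\end{definition}

\begin{lemma}\label{lem:list}
If $R(\M)=R<\infty$, then for every $x$ there is a set of at most $2^{10R}$ outputs which contains $\M(x)$ with probability at least $9/10$.
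\end{lemma}
\begin{proof}
Take the outputs of the runs that read at most $10R$ bits, and apply Markov's inequality.
\end{proof}

\subsection{Shifted grids}

Fix an integer $s\ge1$. For a \emph{shift} $\omega\in\{0,\dots,s-1\}$, we call the points of $\omega+s\Z$ \emph{walls}. They cut the line into intervals whose \emph{centers} form the set $G_\omega=\omega+s/2+s\Z$. We write $\rho_\omega(a)$ for the distance from $a\in\R$ to the nearest wall. The \emph{cell} of $y\in G_\omega^d$ is the cube $y+[-s/2,s/2]^d$.

\subsection{Sampling}

The following lemma is the interval algorithm of \cite{HH97}. Its running time is analyzed for finite supports in \cite{Ghe26}. Appendix~\ref{app:sampling} gives the small extension we need.

\begin{restatable}{lemma}{SampleLem}\label{lem:sample}
Let $Y$ take the values $0,1,2,\dots$ with probabilities $p_0,p_1,p_2,\dots$, and let $b\in\mathbb N$. Suppose that $p_j$ can be approximated within $2^{-t}$ in time $\poly(b,j,t)$, and that $\PP[Y\ge jb]\le2^{-j}$ for all integers $j\ge1$. Then $Y$ can be sampled exactly in expected time $\poly(b)$ with $H(Y)+O(1)$ random bits in expectation.

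Also, a uniform element of $[N]$ can be sampled exactly in expected time $\polylog N$ with $\log_2N+O(1)$ random bits in expectation.
\end{restatable}

\section{Approximate differential privacy: the lower bound}\label{sec:lower}

We restate the theorem and derive it from two lemmas. The rest of the section builds the hard dataset and proves those lemmas.

\LowerThm*

\begin{proof}
We may assume that $R=R(\M)$ is finite. Put
\[
\Lambda=\ln(1/\delta),\qquad u=\frac d{\alpha\eps},\qquad h=\Big\lfloor\frac u{1000}\Big\rfloor.
\]
Below we define a random matrix $X$ and a vector of labels $Y$, whose conditional distribution we denote by $p(\cdot\mid X)$. By Lemma~\ref{lem:labels}, with probability at least $2/5$, the vector $Y$ lies in a set of size at most $2^{10R}$ determined by $X$. By Lemma~\ref{lem:unlikely}, with probability at least $0.89$,
\[
p(Y\mid X)\le\kappa,\qquad\text{where }\log_2(1/\kappa)=uh\Lambda/600-h^2\Lambda/2.
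\]
Both events hold with probability at least $1/4$. But for each value of $X$, they both hold with probability at most $2^{10R}\kappa$. Since $h\ge10$ and $\Lambda>1$, it follows that
\[
10R\ge\frac{uh\Lambda}{600}-\frac{h^2\Lambda}2-2\ge\frac{uh\Lambda}{600}-h^2\Lambda\ge\frac{uh\Lambda}{1500}.
\]
Finally $h\ge u/2000$, so $R\ge10^{-8}u^2\Lambda$.
\end{proof}

\subsection{The dataset}

The hypotheses say that $u\ge10^4$, $u^2\Lambda\le d$, and $\Lambda\ge2\ln(d/\eps)>1$. They force $d\ge10^8$, and hence $\Lambda\ge8$. We use the following parameters.
\begin{center}
\begin{tabular}{ll}
$g=\lfloor\Lambda/(8\eps)\rfloor$ & copies of each row\\
$r=h^2$ & rows per block\\
$K=9h$ & steps needed to fill a block with ones\\
$T=\lceil18\alpha/(gh)\rceil+36$ & steps from the first level to the last\\
$m=\lfloor d/(T+1)\rfloor$ & columns per level\\
$B=\lceil T/K\rceil+1$ & blocks
\end{tabular}
\end{center}

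\begin{lemma}\label{lem:params}
We have $m\ge uh\Lambda/300$ and $gBr\le d/(1000\eps)$.
\end{lemma}
\begin{proof}
Note that $g\ge\Lambda/(16\eps)$ and $d/(uh\Lambda)\ge u/h\ge1000$. Therefore
\[
T+1\le\frac{18\alpha}{gh}+38\le\frac{288d}{uh\Lambda}+38\le\frac{289d}{uh\Lambda}.
\]
So $m\ge uh\Lambda/289-1\ge uh\Lambda/300$, using $uh\ge10^5$. Next,
\[
gBr\le gTh/9+2gh^2\le2\alpha+37gh/9+2gh^2\le2\alpha+3gh^2.
\]
Here $\alpha\le d/(10^4\eps)$, and $gh^2\le u^2\Lambda/(8\cdot10^6\eps)\le d/(8\cdot10^6\eps)$.
\end{proof}

Split $Br$ rows into blocks $0,\dots,B-1$ of size $r$. For each integer $0\le t\le BK$, define a distribution $\mu_t$ on columns in $\{0,1\}^{Br}$. Its entries are independent, and an entry in block $b$ equals $1$ with probability
\[
\begin{cases}
0&\text{if }t/K\le b,\\
\sin^2\!\big(\tfrac\pi2(t/K-b)\big)&\text{if }b\le t/K\le b+1,\\
1&\text{if }t/K\ge b+1.
\end{cases}
\]
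So the blocks fill up with ones in turn as $t$ grows. For $t<BK$, we call $\lfloor t/K\rfloor$ the \emph{active block} of $t$. A column drawn from $\mu_t$ is deterministic outside that block. Let $a_t$ be its expected number of ones.

\begin{lemma}\label{lem:ladder}
For every $t<BK$, we have $\sum_c\big(\sqrt{\mu_t(c)}-\sqrt{\mu_{t+1}(c)}\big)^2\le1/32$. Also, there is a $t_0\in\{0,\dots,K-1\}$ with $a_{t_0+T}-a_{t_0}\ge Th/9$.
\end{lemma}
\begin{proof}
The distributions $\mu_t$ and $\mu_{t+1}$ differ only on the active block of $t$, where their angles differ by $\phi=\pi/(2K)$. Hence $\sum_c\sqrt{\mu_t(c)\mu_{t+1}(c)}=\cos^r\phi\ge1-r\phi^2/2$. The sum in the statement is therefore at most $r\phi^2=\pi^2/324<1/32$.

For the second claim, note that $a_{j+K}=a_j+r$. So
\[
\sum_{t=0}^{K-1}(a_{t+T}-a_t)=\sum_{j=0}^{T-1}(a_{j+K}-a_j)=Tr,
\]
and some term on the left is at least $Tr/K=Th/9$.
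\end{proof}

The matrix $X\in\{0,1\}^{Br\times d}$ has independent columns. For each $t\in\{t_0,\dots,t_0+T\}$, it has $m$ columns drawn from $\mu_t$, which we call \emph{level $t$}. Any remaining columns are zero. All entries of $X$ are independent, so its rows are independent too. Since $t_0+T<BK$, every level has an active block.

We now define the labels. Let $\overline\M(x)=\pi^{-1}\M(\pi x)$ for a uniformly random permutation $\pi$. Given a matrix, the algorithm $\A$ forms the dataset $x$ with $g$ copies of each row. It outputs the vector in $\{0,1\}^d$ whose $i$th entry is $1$ exactly when
\[
\overline\M(x)_i>\tau,\qquad\text{where }\tau=g(a_{t_0}+a_{t_0+T})/2.
\]
Let $Y=\A(X)$, and let $p(\cdot\mid X)$ be its distribution given $X$. By Lemma~\ref{lem:params}, we only ever run $\M$ on datasets with fewer than $d/\eps$ records.

\begin{lemma}\label{lem:labels}
The following hold.
\begin{enumerate}
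\item $\overline\M$ is $\alpha$-accurate per query, and $\A$ is symmetric.
\item $\A$ is $(\Lambda/4,\,2g\delta^{3/4})$-DP with respect to replacing a row.
\item For every input, some set of at most $2^{10R}$ vectors contains the output of $\A$ with probability at least $2/5$.
\end{enumerate}
\end{lemma}
\begin{proof}
For each fixed $\pi$, the mechanism $x\mapsto\pi^{-1}\M(\pi x)$ is $(\eps,\delta)$-DP and $\alpha$-accurate per query. Its output is within statistical distance $1/2$ of $\M(x)$. All three properties survive averaging over $\pi$.

For any permutation $\sigma$, we have $\pi^{-1}\M(\pi\sigma x)=\sigma(\pi\sigma)^{-1}\M(\pi\sigma x)$, and $\pi\sigma$ is uniform. So $\overline\M$ is symmetric, and hence so is $\A$. This proves the first item.

Replacing a row amounts to $2g$ insertions and deletions, and $2g\eps\le\Lambda/4$. Group privacy gives the second item. For the third, the set given by Lemma~\ref{lem:list} contains $\overline\M(x)$ with probability at least $9/10-1/2$. Apply the threshold $\tau$ to each of its members.
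\end{proof}

\subsection{Accuracy and symmetry}

Let $f_t$ be the fraction of the columns in level $t$ which have label $1$. Call level $t$ \emph{mixed} if $1/4\le f_t\le3/4$. We first show that $f_t$ cannot jump over this interval.

\begin{lemma}\label{lem:nojump}
For $t_0\le t<t_0+T$, we have $\PP[f_{t+1}-f_t\ge1/2]\le e^{-m/32}$.
\end{lemma}
\begin{proof}
Call this event $E$, and let $P$ be the joint distribution of $(X,Y)$. Let $Q$ be the joint distribution when the $2m$ columns of levels $t$ and $t+1$ are instead drawn independently from $\nu=(\mu_t+\mu_{t+1})/2$.

Match the columns of level $t$ with those of level $t+1$. Since $\A$ is symmetric, swapping any set of matched pairs leaves $Q$ unchanged. If we swap each pair independently with probability $1/2$, then $m(f_{t+1}-f_t)$ becomes a sum of $m$ numbers in $[-1,1]$ with independent uniform signs. Hoeffding's inequality gives $Q(E)\le e^{-m/8}$.

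For $\mu\in\{\mu_t,\mu_{t+1}\}$, summing over the support of $\nu$ and using Lemma~\ref{lem:ladder}, we have
\[
\sum_c\frac{\mu(c)^2}{\nu(c)}
=1+\sum_c\frac{(\mu_t(c)-\mu_{t+1}(c))^2}{2(\mu_t(c)+\mu_{t+1}(c))}
\le1+\sum_c\Big(\sqrt{\mu_t(c)}-\sqrt{\mu_{t+1}(c)}\Big)^2\le e^{1/32}.
\]
The likelihood ratio $P/Q$ is a product over the $2m$ columns, so $\E_Q[(P/Q)^2]\le e^{m/16}$. By Cauchy--Schwarz, $P(E)\le(e^{m/16}\,Q(E))^{1/2}\le e^{-m/32}$.
\end{proof}

\begin{lemma}\label{lem:mixed}
With probability at least $0.899$, some level is mixed.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:ladder} and the choice of $T$,
\[
\tau-ga_{t_0}=ga_{t_0+T}-\tau\ge gTh/18\ge\alpha+2gh.
\]
A column in level $t_0$ has at most $h^2$ random entries. By Hoeffding's inequality, it has at least $a_{t_0}+2h$ ones with probability at most $e^{-8}$. By accuracy, its label is then $1$ with probability at most $e^{-8}+1/100\le1/80$. Markov's inequality gives $\PP[f_{t_0}\ge1/4]\le1/20$. In the same way, $\PP[f_{t_0+T}\le3/4]\le1/20$.

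Lemma~\ref{lem:params} gives $m\ge300\Lambda\ge600\ln d$. So by Lemma~\ref{lem:nojump}, all increments $f_{t+1}-f_t$ are less than $1/2$, except with probability $de^{-m/32}\le0.001$. If none of these three bad events occurs, the first level with $f_t\ge1/4$ has $f_t<3/4$.
\end{proof}

\subsection{Privacy}

\begin{lemma}\label{lem:unlikely}
With probability at least $0.89$, we have $\log_2\big(1/p(Y\mid X)\big)\ge uh\Lambda/600-h^2\Lambda/2$.
\end{lemma}
\begin{proof}
For a block $b$, let $p_b$ be the distribution of $Y$ given all the rows of $X$ outside block $b$.

Suppose that $b$ is the active block of level $t$. The columns of level $t$ are equal outside block $b$, and they are independent and identically distributed inside it. So permuting them does not change the conditional distribution of $X$. Since $\A$ is symmetric, it does not change $p_b$ either. Now let $y$ be a vector with $j$ ones on level $t$, where $m/4\le j\le3m/4$. It has $\binom mj$ equally likely rearrangements, so
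\begin{equation}\label{eq:orbit}
p_b(y)\le\binom mj^{-1}\le2^{-m/2}.
\end{equation}
For the last step we may assume $j\le m/2$. Then $\log_2\binom mj\ge j\log_2(m/j)$, and the right side is concave in $j$ and equals $m/2$ at both $j=m/4$ and $j=m/2$.

Next, apply Lemma~\ref{lem:maxinfo} to the $r$ rows of each block, with the other rows fixed and with the privacy parameters of Lemma~\ref{lem:labels}. By a union bound,
\begin{equation}\label{eq:info}
p(Y\mid X)\le(2e^{\Lambda/4})^r\,p_b(Y)\qquad\text{for all blocks }b,
\end{equation}
except with probability $B\cdot2r\cdot2g\delta^{3/4}$. This is at most $0.004$, by Lemma~\ref{lem:params} and because $\delta^{3/4}\le\eps/d$.

By Lemma~\ref{lem:mixed}, with probability at least $0.89$, some level is mixed and \eqref{eq:info} holds. In that case, take $b$ to be the active block of a mixed level and combine \eqref{eq:orbit} with \eqref{eq:info}. We get
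\[
\log_2\frac1{p(Y\mid X)}\ge\frac m2-h^2\Big(1+\frac\Lambda4\log_2e\Big)\ge\frac{uh\Lambda}{600}-\frac{h^2\Lambda}2,
\]
where we used Lemma~\ref{lem:params} and $\Lambda\ge8$.
\end{proof}

\section{Approximate differential privacy: the mechanism}\label{sec:approx}

\ApproxThm*
\begin{proof}
The mechanism is Algorithm~\ref{alg:approx}. It is symmetric because the distribution of the shift does not depend on the order of the coordinates, and all coordinates are then rounded independently by the same rule. The other claims are Lemmas~\ref{lem:aprivacy}, \ref{lem:acomplexity}, and~\ref{lem:aaccuracy}.
\end{proof}

\subsection{The algorithm}

For $z\in\R^d$, we measure how crowded the walls of shift $\omega$ are by
\[
\Phi_\omega(z)=\sum_{i=1}^de^{-\rho_\omega(z_i)/2}.
\]
For $a\in\R$, let $q_{\omega,a}$ be the distribution on $G_\omega$ with $q_{\omega,a}(y)\propto e^{-(y-a)^2/(2s)}$.

\begin{algorithm}[H]
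\caption{Gaussian rounding with a privately chosen shift}\label{alg:approx}
\begin{algorithmic}
\Require $x\in(\{0,1\}^d)^*$, $\eps$, and integers $\lambda,s$
\State $w\gets\lceil100\sqrt{d\lambda/s}/\eps\rceil$ and $z\gets\Sum(x)/w$
\State Sample $\omega\in\{0,\dots,s-1\}$ with probability proportional to $\Phi_\omega(z)^{-\lambda}$
\State Sample $y_i\sim q_{\omega,z_i}$ independently for $i\in[d]$ \Comment{See Lemma~\ref{lem:acomplexity}}
\State \Return $w\cdot(y_1,\dots,y_d)$
\end{algorithmic}
\end{algorithm}

Note that $\lambda\ge3$, and that $w\ge100\lambda/\eps$ because $d/s\ge\lambda$. The first lemma says that a count far from the walls is rounded almost deterministically. The second says that the chosen shift is rarely crowded.

\begin{lemma}\label{lem:onedim}
Let $y_0\in G_\omega$ be a center nearest to $a$, and let $\rho=\rho_\omega(a)$. Write a sample from $q_{\omega,a}$ as $y_0+sJ$. For every integer $j\ne0$,
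\[
\PP[J=j]\le\PP[J=0]\cdot e^{-\rho}\,e^{-s|j|(|j|-1)/2},
\]
with equality for at least one of $j=\pm1$. Consequently, $\E[J^2]\le6e^{-\rho}$, and $\PP[|J|\ge1+t]\le4e^{-st^2/2}$ for all $t\ge0$.
\end{lemma}
\begin{proof}
Since $|y_0-a|=s/2-\rho$, we have
\[
\ln\frac{\PP[J=0]}{\PP[J=j]}=\frac{sj^2}2+j(y_0-a)\ge\frac{s|j|(|j|-1)}2+|j|\rho,
\]
with equality when $j(y_0-a)\le0$. This gives the first claim. The second moment bound follows from $\sum_{j\ge1}j^2e^{-j(j-1)/2}<3$. The tail is at most $2\sum_{k\ge0}e^{-s(t+k)^2/2}\le2e^{-st^2/2}\sum_{k\ge0}e^{-k^2/2}$, and the last sum is less than $2$.
\end{proof}

\begin{lemma}\label{lem:shift}
The sampled shift satisfies $\PP[\Phi_\omega(z)>12td/s]\le2t^{-\lambda}$ for all $t\ge1$. In particular, $\E[\Phi_\omega(z)]\le24d/s$.
\end{lemma}
\begin{proof}
Each integer is a wall for exactly one shift. So for every $a$,
\[
\sum_{\omega=0}^{s-1}e^{-\rho_\omega(a)/2}\le\sum_{j\in\Z}e^{-|a-j|/2}\le\frac2{1-e^{-1/2}}<6.
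\]
Thus the average of $\Phi_\omega(z)$ over all shifts is at most $6d/s$, and at least $s/2$ shifts have $\Phi_\omega(z)\le12d/s$. Their total weight is at least $(s/2)(12d/s)^{-\lambda}$. The shifts with $\Phi_\omega(z)>12td/s$ have total weight at most $s(12td/s)^{-\lambda}$. Dividing gives the tail bound. Integrating it with $\lambda\ge3$ gives the bound on the mean.
\end{proof}

\subsection{Privacy}

\begin{lemma}\label{lem:aprivacy}
Algorithm~\ref{alg:approx} is $(\eps,\delta)$-DP.
\end{lemma}
\begin{proof}
We show that the pair $(\omega,y)$ is private. Let $z,z'$ come from adjacent datasets, so that $\|z-z'\|_\infty\le1/w$.

\textbf{The shift.} Since $\rho_\omega$ is $1$-Lipschitz, $|\ln\Phi_\omega(z)-\ln\Phi_\omega(z')|\le1/(2w)$. So each weight, and also their sum, changes by a factor of at most $e^{\lambda/(2w)}$. The privacy loss of $\omega$ is at most $\lambda/w\le\eps/2$.

\textbf{The rounding.} Fix $\omega$ and write $q_{\omega,a}(y)=\exp\big(ay/s-y^2/(2s)-\psi(a)\big)$, where $\psi(a)$ is the normalizing term. Then $\psi''(a)$ is the variance of $y/s$ under $q_{\omega,a}$. By Lemma~\ref{lem:onedim}, it is at most $6e^{-\rho_\omega(a)}$. So $\psi''\le17e^{-\rho_\omega(a)/2}$ throughout $[a-1,a+1]$.

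Let $\theta=4\lambda/\eps$, so that $1\le\theta\le w$. For $|\eta|\le1/w$,
\[
\ln\E_{y\sim q_{\omega,a}}\bigg[\Big(\frac{q_{\omega,a}(y)}{q_{\omega,a-\eta}(y)}\Big)^\theta\bigg]
=\psi(a+\theta\eta)-(1+\theta)\psi(a)+\theta\psi(a-\eta)
\le\frac{17\theta^2}{w^2}e^{-\rho_\omega(a)/2}.
\]
The inequality is Taylor's theorem at $a$. The first-order terms cancel, all the points lie in $[a-1,a+1]$, and $(\theta^2+\theta)/2\le\theta^2$.

Let $L=\sum_i\ln\big(q_{\omega,z_i}(y_i)/q_{\omega,z_i'}(y_i)\big)$ be the privacy loss of $y$. If $\Phi_\omega(z)\le33d/s$, then by independence
\[
\ln\E[e^{\theta L}\mid\omega]\le\frac{17\theta^2}{w^2}\Phi_\omega(z)\le\frac{17\cdot16\cdot33}{10^4}\lambda\le\lambda.
\]
Markov's inequality gives $\PP[L>\eps/2\mid\omega]\le e^{\lambda-2\lambda}=e^{-\lambda}$.

By Lemma~\ref{lem:shift} with $t=e$, we have $\Phi_\omega(z)>33d/s$ with probability at most $2e^{-\lambda}$. So the total privacy loss exceeds $\eps$ with probability at most $3e^{-\lambda}\le\delta$.
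\end{proof}

\subsection{Time and randomness complexity}

\begin{lemma}\label{lem:acomplexity}
Algorithm~\ref{alg:approx} can be implemented exactly in expected polynomial time, with $\log_2s+O(d/s)$ random bits in expectation.
\end{lemma}
\begin{proof}
We use Lemma~\ref{lem:sample} for every random choice.

\textbf{Randomness complexity.} The shift costs at most $\log_2s+O(1)$ bits. Fix it, and let $J_i$ be the offset of $y_i$ as in Lemma~\ref{lem:onedim}. We cannot afford a separate call to the sampler for each coordinate. Instead, we repeatedly sample the next index $i$ with $J_i\ne0$, or the outcome that no such index remains. For each index found, we sample $J_i$ conditioned on being nonzero.

Let $p_i=\PP[J_i\ne0]$, which is at most $6e^{-\rho_\omega(z_i)}$. By the chain rule, the expected total entropy of the index choices is the entropy of the set $\{i:J_i\ne0\}$. A coin of bias $p$ has entropy at most $2\sqrt p$, so this is at most $\sum_i2\sqrt{p_i}=O(\Phi_\omega(z))$.

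The equality case of Lemma~\ref{lem:onedim} gives $\PP[J_i=j\mid J_i\ne0]\le e^{-|j|(|j|-1)/2}$. So each nonzero offset has entropy $O(1)$. When its values are listed as $1,-1,2,-2,\dots$, it also meets the tail condition of Lemma~\ref{lem:sample}. The expected number of calls to the sampler is $1+2\sum_ip_i=O(1+\Phi_\omega(z))$, and each call has an overhead of $O(1)$ bits. By Lemma~\ref{lem:shift}, the rounding costs $O(d/s)$ bits in expectation.

\textbf{Time complexity.} We have $e^{-s/4}\le\Phi_\omega(z)\le d$ and $s,\lambda\le d$. So the weights of the shifts lie between $2^{-\poly(d)}$ and $2^{\poly(d)}$, and can be normalized to any desired precision in polynomial time. For an offset, conditioned or not, scale the weights so that the largest is $1$. They are then exponentials of rational numbers with Gaussian decay, so their sum can be approximated by truncation. The probabilities of the index choices are products of terms $p_i$ and $1-p_i$. Thus Lemma~\ref{lem:sample} applies to each of the $O(d)$ calls, with $b$ polynomial in the input length.
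\end{proof}

\subsection{Accuracy}

\begin{lemma}\label{lem:aaccuracy}
Algorithm~\ref{alg:approx} satisfies both accuracy claims of Theorem~\ref{thm:approx}.
\end{lemma}
\begin{proof}
The error in coordinate $i$ is at most $ws(1/2+|J_i|)$, and $ws\le101\sqrt{sd\lambda}/\eps$. By Lemma~\ref{lem:onedim}, $|J_i|\le4$ except with probability $4e^{-8}<1/100$. This gives the per-query bound. By the same lemma and a union bound, with probability at least $1-\beta$, every $i$ has $|J_i|\le1+\sqrt{2\ln(4d/\beta)/s}$. This gives the other bound.
\end{proof}

\section{Pure differential privacy}\label{sec:pure}

\PureThm*
\begin{proof}
The mechanism is Algorithm~\ref{alg:pure}. It is symmetric because the sets $G_\omega^d$ and the $\ell_\infty$ norm are invariant under permutations. The other claims are Lemmas~\ref{lem:pprivacy}, \ref{lem:ptime}, and~\ref{lem:paccuracy}.
\end{proof}

\subsection{The algorithm}

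In this section $s=8d$. For $z\in\R^d$ and $y\in G_\omega^d$, let $D(z,y)$ be the $\ell_\infty$ distance from $z$ to the cell of $y$. Define
\[
Z_\omega=\sum_{y\in G_\omega^d}e^{-D(z,y)},\qquad
Q(\omega,y)=\frac{e^{-D(z,y)}}{sZ_\omega},\qquad
W=\sum_{\omega,y}Q(\omega,y)^2.
\]
Thus $Q$ is the distribution that picks a uniform shift and then picks a cell by the exponential mechanism, and $W$ is its collision probability. Since $z$ lies in some cell, $Z_\omega\ge1$.

\begin{algorithm}[H]
\caption{The squared exponential mechanism}\label{alg:pure}
\begin{algorithmic}
\Require $x\in(\{0,1\}^d)^*$, $\eps$
\State $w\gets8/\eps$ and $z\gets\Sum(x)/w$
\State Sample $(\omega,y)$ with probability $P(\omega,y)=Q(\omega,y)^2/W$ \Comment{See Lemma~\ref{lem:ptime}}
\State \Return $w\cdot y$
\end{algorithmic}
\end{algorithm}

\subsection{Privacy}

\begin{lemma}\label{lem:pprivacy}
Algorithm~\ref{alg:pure} is $\eps$-DP.
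\end{lemma}
\begin{proof}
Passing to an adjacent dataset changes each $D(z,y)$ by at most $1/w$. So $Z_\omega$ changes by a factor of at most $e^{1/w}$, and $Q(\omega,y)$ by a factor of at most $e^{2/w}$. Then $Q(\omega,y)^2$ and $W$ each change by a factor of at most $e^{4/w}$, and their ratio by at most $e^{8/w}=e^\eps$.
\end{proof}

\subsection{Randomness complexity}

Let $N_\omega(t)$ be the number of pairs $(i,a)$ such that $a$ is a wall of shift $\omega$ and $|z_i-a|\le t$. Since the walls are $s$ apart,
\begin{equation}\label{eq:crude}
N_\omega(t)\le d(2t/s+1)=t/4+d.
\end{equation}
Call $\omega$ \emph{good} if $N_\omega(t)\le t$ for every integer $t\ge1$. The next proof is the covering argument behind the Hardy--Littlewood maximal inequality.

\begin{lemma}\label{lem:good}
At least half of the shifts are good.
\end{lemma}
\begin{proof}
Place the $d$ points $z_i$ on the circle $\R/s\Z$. For each bad $\omega$, choose an integer $t\ge1$ with $N_\omega(t)\ge t+1$. By \eqref{eq:crude}, $t<4d/3$. So $[\omega-t,\omega+t]$ is an arc of length less than $s/3$. It contains $2t+1$ integers and at least $t+1$ of the points, counted with multiplicity.

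Repeatedly discard an arc that lies in the union of the others. The remaining arcs still cover every bad shift. No point of the circle lies in three of them, since among three arcs through a point, some two cover the third. Each arc contains at most twice as many integers as points $z_i$, and each $z_i$ is in at most two arcs. So there are at most $4d=s/2$ bad shifts.
\end{proof}

\begin{lemma}\label{lem:entropy}
We have $W\ge1/(128s)$ and $H(P)\le\log_2d+10$.
\end{lemma}
\begin{proof}
If $k$ walls are within distance $t$ of $z_i$, then $k+1\le2^k$ grid intervals are within distance $t$ of $z_i$. So at most $2^{N_\omega(t)}$ cells have $D(z,y)\le t$. For a good shift, this gives
\[
Z_\omega\le\sum_{t\ge1}2^te^{-(t-1)}=\frac2{1-2/e}<8.
\]
A cell containing $z$ then has $Q(\omega,y)\ge1/(8s)$. By Lemma~\ref{lem:good}, $W\ge(s/2)/(8s)^2=1/(128s)$.

For the entropy, note that $\E_P[1/Q]=1/W$. By Jensen's inequality,
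\[
H(P)=\log_2W+2\,\E_P\Big[\log_2\frac1Q\Big]\le\log_2W+2\log_2\frac1W=\log_2\frac1W\le\log_2(1024d).\qedhere
\]
\end{proof}

\subsection{Time complexity}

\begin{lemma}\label{lem:ptime}
The distribution $P$ can be sampled exactly in expected polynomial time, with at most $\log_2d+O(1)$ random bits in expectation.
\end{lemma}
\begin{proof}
Fix $\omega$. List all pairs $(i,a)$, where $i\in[d]$ and $a$ is a wall, in order of their distances $|z_i-a|$. Break ties arbitrarily, and call the distances $t_1\le t_2\le\cdots$. By \eqref{eq:crude}, $k\le N_\omega(t_k)\le t_k/4+d$, so $t_k\ge4(k-d)$.

We grow a box of cells. At first it is a single cell containing $z$, which we call layer $0$, and we set $t_0=0$. When we reach the $k$th pair $(i,a)$, we extend the box across the wall $a$ by one interval in coordinate $i$. The new cells form layer $k$.

Every cell is in exactly one layer, and every cell in layer $k$ is at distance exactly $t_k$ from $z$. Each step at most doubles the box, so layer $k$ has $n_k\le2^k$ cells. The layer is itself a box. So in time polynomial in $k$ and the input length, we can compute $n_k$ and find the cell with any given index in the layer.

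We sample in three steps.
\begin{enumerate}
\item Choose $\omega$ with probability proportional to $\big(\sum_kn_ke^{-2t_k}\big)\big/\big(\sum_kn_ke^{-t_k}\big)^2$.
\item Given $\omega$, choose $k$ with probability proportional to $n_ke^{-2t_k}$.
\item Choose a uniform cell in layer $k$.
\end{enumerate}
The result has distribution $P$.

For $k\ge2d$ we have $t_k\ge2k$, and so $n_ke^{-t_k}\le(2/e^2)^k\le3^{-k}$. Both series in the first step therefore lie between $1$ and $2^{O(d)}$, and their first $O(d+\ell)$ terms determine them within $2^{-\ell}$. The same estimate gives the tail condition of Lemma~\ref{lem:sample} for the second step, with any $b\ge2d$. It also shows that the third step takes expected polynomial time.

So Lemma~\ref{lem:sample} implements each step with its conditional entropy plus $O(1)$ bits. The index $k$ is a function of $(\omega,y)$, so by the chain rule the three entropies add up to $H(P)$. Now apply Lemma~\ref{lem:entropy}.
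\end{proof}

\subsection{Accuracy}

\begin{lemma}\label{lem:paccuracy}
For every $\beta\in(0,1]$, Algorithm~\ref{alg:pure} is $\big((32d+8\ln(128/\beta))/\eps,\ \beta\big)$-accurate.
\end{lemma}
\begin{proof}
If $D(z,y)>t$, then $Q(\omega,y)\le e^{-t}/s$. By Lemma~\ref{lem:entropy},
\[
\PP[D(z,y)>t]\le\frac{e^{-t}}{sW}\sum_{\omega,y}Q(\omega,y)\le128e^{-t}.
\]
The error is $w\|y-z\|_\infty\le w\,(4d+D(z,y))$. Take $t=\ln(128/\beta)$.
\end{proof}

\appendix
\section{Sampling from a countable support}\label{app:sampling}

\SampleLem*
\begin{proof}
Cut $[0,1)$ into consecutive intervals $I_0,I_1,\dots$ of lengths $p_0,p_1,\dots$, and reveal the binary digits of a uniform $U\in[0,1)$ one at a time. After $t$ digits, compute the endpoints of $I_0,\dots,I_{tb}$ within $2^{-t}$. If these approximations and the known digits certify that $U\in I_j$, output $j$.

Let $Y$ be the index with $U\in I_Y$, which has the desired distribution. Write the distance from $U$ to the nearer endpoint of $I_Y$ as $\xi p_Y$, so that $\xi$ is uniform on $[0,1/2]$. The algorithm has stopped, with output $Y$, as soon as $t\ge Y/b$ and $2^{-t}\le\xi p_Y/4$. So the number of digits it reads is at most
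\[
\log_2(1/p_Y)+\log_2(1/\xi)+Y/b+3,
\]
which has expectation $H(Y)+O(1)$.

The running time is polynomial in $b$ and the number of digits read. The terms $\log_2(1/\xi)$ and $Y/b$ have exponential tails. For the first term, splitting on whether $Y<jb$ gives $\PP[\log_2(1/p_Y)>j]\le(jb+1)2^{-j}$. So every fixed moment of the number of digits is at most $\poly(b)$, and so is the expected running time.

For the uniform distribution, reveal digits until $\lfloor NU\rfloor$ is determined. After $t$ digits, it is undetermined with probability at most $N2^{-t}$. This gives both remaining bounds.
\end{proof}

\end{document}
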